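# Sharing Tucker Factors Without Loss: the Exact Rank Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A shared-factor Tucker (SF-Tucker) model uses one factor matrix in $s$ modes of a tensor. A Tucker model with $s$ separate factors of rank $r$ can be converted to this format by concatenating them, but the shared rank is then $sr$ and no storage is saved. In this paper, we determine how small the shared rank can be if no loss of Frobenius accuracy is allowed. Suppose that the data are invariant under, or augmented by, a transitive group $G$ of mode permutations. We prove that the threshold is $sr/|G|^{1/s}$ up to lower-order terms. For tensors of order at least five, these terms are bounded independently of $r$. For a symmetric tensor of any order, one factor of rank at most $\lceil er\rceil$ is therefore as accurate as the best separate factors of rank $r$, and Euler's number $e$ cannot be replaced by a smaller constant. For knowledge graphs with reciprocal relations, the sharp constant is $\sqrt2$. The proof is constructive and rests on a new inequality for tensor products of noncommuting projectors.

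## 1 INTRODUCTION

The Tucker decomposition compresses a tensor by choosing a low-dimensional subspace in each mode. Several modes often describe the same objects, such as the subjects and objects of a knowledge graph or the variables of a function. It is then natural to use one subspace for all of them. Peshekhonov et al. (2024) formalized this constraint as the SF-Tucker format. Their experiments indicate that it often gives better accuracy per parameter than the ordinary Tucker format.

The available theory does not explain this advantage. The conversion from $s$ separate factors of rank $r$ in their Proposition 3.1 gives shared rank $sr$. The factors then occupy as much memory as before, and the core grows by a factor $s^s$. If the modes are unrelated, nothing better is possible. In applications, however, the modes are related: the tensor has a symmetry, or the training data are augmented with transposed copies.

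In this paper, we find the exact rank that such a relation saves. We do not allow an approximation factor. The shared model must be at least as accurate as the unshared one, on every tensor.

The paper makes three contributions.

- We prove that the lossless shared rank is $sr/|G|^{1/s}$, up to lower-order terms, for every transitive group $G$ of mode permutations and every tensor order $d\geqslant3$ (Section 3). For symmetric tensors, this replaces $sr$ by at most $\lceil er\rceil$.
- We prove that a sufficiently spread mixture of Tucker projectors is dominated by a single tensor power $H^{\otimes s}$, where $0\preceq H\preceq I$ and the bound on the trace of $H$ is essentially optimal (Section 4).
- We turn $H$ into a shared factor without loss (Section 5). The resulting algorithm converts the output of any ordinary Tucker solver, including alternating least squares, into an SF-Tucker model.

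## 2 RELATED WORK

**Shared Factors.** RESCAL (Nickel et al., 2011) and TuckER (Balažević et al., 2019) use one entity factor in two modes. Peshekhonov et al. (2024) treated any number of shared modes, and Molozhavenko and Rakhuba (2025) extended their framework to tensor trains. The quasioptimality theorems in these two works compare an algorithm with the best *shared* model. We compare the best shared model with the best *unshared* one. To our knowledge, $sr$ was the best general bound on the rank that makes this comparison lossless.

**Symmetric Tensors.** Banach (1938) proved that a symmetric tensor has a symmetric best rank-one approximation; see also Friedland (2013) and Friedland and Ottaviani (2014). Thus sharing is free for $r=1$. It is also free for symmetric matrices. Friedland (2016, Section 8.3) discusses these two cases in the setting of multilinear rank.

Algorithms that impose a common factor were developed by Ishteva et al. (2013) and Jin et al. (2022), and for antisymmetric tensors by Begović Kovač and Kressner (2017). Mickelin and Karaman (2019) showed that Banach's theorem fails for several kinds of orthogonal approximation. Christandl et al. (2021) compared equal and unequal maps on the modes for the subrank, which is an algebraic rather than a metric quantity.

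**Data Augmentation.** Adding reciprocal relations is a standard step in link prediction (Lacroix et al., 2018). Chen et al. (2020) study the statistical effect of averaging a loss over a group. Our question concerns approximation power. Note also that an SF-Tucker model need not be invariant, because its core is unrestricted.

**Borrowed Tools.** Condition (5) below is a weighted form of the *spread* condition of Talagrand (2010) and Frankston et al. (2021). For commuting projectors and the full symmetric group, Theorem 4.1 is a statement about permanents that follows from the bound of Brégman (1973). Its content here is the noncommuting case. Lemma 5.1 uses rejective sampling (Hájek, 1964). Lemma 5.2 follows the pattern of pipage rounding (Ageev and Sviridenko, 2004), with a disk in place of a segment. Its statement was suggested by the permanent inequality of Lieb (1966).

## 3 LOSSLESS FACTOR SHARING

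### 3.1 Models And Notation

Let $\mathcal X\in\mathbb R^{n_1\times\dots\times n_{d_t}\times n\times\dots\times n}$ have order $d=d_t+s$, where the last $s\geqslant2$ modes have size $n$. A Tucker model and an SF-Tucker model have the forms
$$
[\![\mathcal C;V^{(1)},\dots,V^{(d_t)},U^{(1)},\dots,U^{(s)}]\!],\qquad
[\![\mathcal C;V^{(1)},\dots,V^{(d_t)},U,\dots,U]\!].
$$
All factors have orthonormal columns. The ranks $r_1,\dots,r_{d_t}$ of the factors $V^{(k)}$ are arbitrary, but they are the same in all models being compared.

We write $E_{\mathrm T}(\mathcal X;r)$ for the least squared Frobenius error of a Tucker model in which each $U^{(a)}$ has at most $r$ columns. We write $E_{\mathrm{sf}}(\mathcal X;R)$ for the least squared error of an SF-Tucker model in which $U$ has at most $R$ columns.

**Notation.** We put $[s]=\{1,\dots,s\}$. Projectors are orthogonal, and $\preceq$ is the positive semidefinite order. We often use that $0\preceq A_j\preceq B_j$ for all $j$ implies $\bigotimes_jA_j\preceq\bigotimes_jB_j$. Operators on $(\mathbb R^n)^{\otimes s}$ act on the last $s$ modes of $\mathcal X$. Given the factors, we set
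$$
P_a=U^{(a)}U^{(a)\intercal},\qquad P=UU^\intercal,\qquad \Pi=\bigotimes_{k=1}^{d_t}V^{(k)}V^{(k)\intercal},
$$
where $\Pi$ acts on the first $d_t$ modes. With the optimal core, the squared error of the SF-Tucker model is
$$
\|\mathcal X\|_F^2-\langle\Pi\mathcal X,P^{\otimes s}\Pi\mathcal X\rangle. \tag{1}
$$

### 3.2 Augmentation By Mode Permutations

Let $G$ be a subgroup of the symmetric group $S_s$. An element $g$ acts on tensors by moving the $j$-th of the last $s$ modes to position $g(j)$. The *augmented tensor* $\mathcal X^G$ is obtained by stacking the tensors $|G|^{-1/2}g\mathcal X$, $g\in G$, along a new mode.

Consider an ordinary Tucker model of $\mathcal X^G$ that leaves the new mode uncompressed. With the optimal core, its squared error is
$$
\|\mathcal X\|_F^2-\langle\Pi\mathcal X,S_G\Pi\mathcal X\rangle,\qquad
S_G=\frac1{|G|}\sum_{g\in G}P_{g(1)}\otimes\dots\otimes P_{g(s)}. \tag{2}
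$$
Let $E_G(\mathcal X;r)$ be the minimum of (2) when each $U^{(a)}$ has at most $r$ columns. This is a standard Tucker problem, so alternating methods (De Lathauwer et al., 2000) apply to it.

Two facts follow directly from (2). First, $E_G(\mathcal X;r)\leqslant E_{\mathrm{sf}}(\mathcal X;r)$. Second,
$$
E_G(\mathcal X;r)=E_{\mathrm T}(\mathcal X;r)\quad\text{if } g\mathcal X=\pm\mathcal X\text{ for all }g\in G. \tag{3}
$$
We call $\mathcal X$ *symmetric* if $g\mathcal X=\mathcal X$ for all $g\in S_s$.

### 3.3 The Sharing Threshold

The following theorem is the main result.

**Theorem 3.1.** *Let $G$ be transitive on $[s]$, and put*
$$
\rho=\frac{sr}{|G|^{1/s}},\qquad c_s=\frac{s}{(s!)^{1/s}}<e.
$$

1. *Every tensor $\mathcal X$ satisfies*
$$E_{\mathrm{sf}}(\mathcal X;\lceil\rho\rceil+s)\leqslant E_G(\mathcal X;r).$$
2. *Every symmetric tensor $\mathcal X$ satisfies*
$$E_{\mathrm{sf}}(\mathcal X;\lceil c_sr\rceil)\leqslant E_{\mathrm T}(\mathcal X;r).$$
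3. *Let $d\geqslant3$. There is a constant $C=C(d)$ such that, for every sufficiently large $r$ and for $r_1=\dots=r_{d_t}=r$, some $G$-invariant tensor $\mathcal X$ satisfies*
$$
E_{\mathrm{sf}}(\mathcal X;R)>E_G(\mathcal X;r)=E_{\mathrm T}(\mathcal X;r)
\quad\text{for all}\quad R<\rho-C\big(1+r^{2-d/2}\sqrt{\log r}\big).
$$

The least shared rank that is always lossless is therefore $\rho+o(r)$ for $d\geqslant3$, and $\rho+O(1)$ for $d\geqslant5$. Part 3 with $G=S_s$ shows that $c_s$ in part 2 is optimal. Since $c_s\to e$, the best constant valid for all orders is $e$.

We derive Theorem 3.1 from two more general statements. The first allows any group and unequal ranks, and it converts any given model, optimal or not.

For $K\subseteq[s]$, let $G_K$ be the subgroup that fixes every point of $K$. We call weights $w_1,\dots,w_s>0$ *admissible* if
$$
\prod_{a\in K}w_a\geqslant\frac{|G_K|}{|G|}\qquad\text{for all }K\subseteq[s]. \tag{4}
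$$

**Theorem 3.2.** *Let $G$ be any subgroup of $S_s$, let $P_a$ have rank $k_a\geqslant1$, and let $w$ be admissible. Put $\rho_w=\sum_aw_ak_a$. For every tensor $\mathcal Y$ and every integer $R\geqslant1$, there is a projector $P$ of rank at most $R+s$ such that*
$$
\langle\mathcal Y,P^{\otimes s}\mathcal Y\rangle\geqslant
\min\{1,(R/\rho_w)^s\}\,\langle\mathcal Y,S_G\mathcal Y\rangle.
$$
*If $\mathcal Y$ is symmetric, rank at most $R$ suffices.*

*Proof.* See Section 5.3. □

For the trivial group, the weights $w_a=1$ give $\rho_w=\sum_ak_a$, which is the concatenation bound. Larger groups admit smaller weights.

**Lemma 3.1.** *If $G$ is transitive, the weights $w_a=|G|^{-1/s}$ are admissible.*

*Proof.* See Appx. A.1. □

The second statement shows that the factor $(R/\rho)^s$ is sharp at every rank below the threshold. Write $F_{\mathrm{sf}}=\|\mathcal X\|_F^2-E_{\mathrm{sf}}$ and $F_G=\|\mathcal X\|_F^2-E_G$ for the captured squared norms.

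**Theorem 3.3.** *Let $G$ be any subgroup of $S_s$, let $d\geqslant3$, and put $\rho=sr/|G|^{1/s}$ and $r_1=\dots=r_{d_t}=r$. For every sufficiently large $r$, there is a nonzero $G$-invariant tensor $\mathcal X$ such that, for all $R\leqslant sr$,*
$$
F_{\mathrm{sf}}(\mathcal X;R)\leqslant\big((R/\rho)^s+\delta_r\big)F_G(\mathcal X;r),
\qquad \delta_r=O_d\big(r^{-1}+r^{1-d/2}\sqrt{\log r}\big).
$$

*Proof.* See Appx. C. □

*Proof of Theorem 3.1.* Choose factors that minimize (2). Apply Theorem 3.2 to $\mathcal Y=\Pi\mathcal X$, with the weights of Lemma 3.1 and $R=\lceil\rho\rceil\geqslant\rho_w$. Comparing (1) and (2) gives part 1.

If $\mathcal X$ is symmetric, so is $\mathcal Y$. Taking $G=S_s$ and using (3) gives part 2. The bound $c_s<e$ follows from $s!>(s/e)^s$.

For part 3, take the tensor from Theorem 3.3. If $R<(1-\delta_r)\rho$, then $(R/\rho)^s+\delta_r\leqslant R/\rho+\delta_r<1$, so $F_{\mathrm{sf}}(\mathcal X;R)<F_G(\mathcal X;r)$. Finally, $\rho\delta_r=O_d(1+r^{2-d/2}\sqrt{\log r})$. □

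**Remark 3.1.** An additive term of order $s$ is necessary in part 1. Let $\mathcal X\in(\mathbb R^s)^{\otimes s}$ be antisymmetric with unit norm, and take $G=S_s$ and $r=1$, so that $\rho<e$. The factors $U^{(a)}=e_a$ capture squared norm $1/s!$. In contrast, $P^{\otimes s}\mathcal X=\det(P)\mathcal X=0$ whenever $P$ has rank less than $s$.

## 4 DOMINATION BY A TENSOR POWER

Let $f\colon[s]\to[m]$ be a random map and let $w_1,\dots,w_m>0$. We say that $f$ is *$w$-spread* if
$$
\Pr[f(j)=a_j\text{ for all }j\in J]\leqslant\prod_{j\in J}w_{a_j} \tag{5}
$$
for every $J\subseteq[s]$ and every $(a_j)_{j\in J}\in[m]^J$.

**Theorem 4.1.** *Let $P_1,\dots,P_m$ be projectors on $\mathbb R^n$ of ranks $k_1,\dots,k_m$, and let $w_a>0$. There is a matrix $H$ with*
$$
0\preceq H\preceq I,\qquad \operatorname{tr}H\leqslant\sum_aw_ak_a,
$$
*such that every $w$-spread map $f$ satisfies*
$$
\mathbb E\big[P_{f(1)}\otimes\dots\otimes P_{f(s)}\big]\preceq H^{\otimes s}. \tag{6}
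$$

Without the constraint $H\preceq I$, one could take $H=\sum_aw_aP_a$. The constraint is essential, because no projector can reproduce an eigenvalue larger than one. When the $P_a$ commute, it suffices to clip the eigenvalues of this sum at one. In general, clipping fails.

**Remark 4.1.** Let $P_1,P_2$ project onto the vectors $(\cos\theta,\pm\sin\theta)$, let $f$ be a uniform permutation of $[2]$, and let $w_1=w_2=2^{-1/2}$. For small $\theta>0$, clipping gives $H=\operatorname{diag}(1,\sqrt2\sin^2\theta)$. The compression of $H\otimes H-\mathbb E[P_{f(1)}\otimes P_{f(2)}]$ to the span of $e_1\otimes e_1$ and $e_2\otimes e_2$ has determinant $\sin^4\theta\,(1-2\cos^4\theta)<0$.

We instead cover each projector by a common part and an individual part. The next lemma shows that this enforces $H\preceq I$ at no cost in trace.

**Lemma 4.1.** *In the setting of Theorem 4.1, there are matrices $\Lambda,B_1,\dots,B_m\succeq0$ such that*
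$$
P_a\preceq\Lambda+B_a\quad(a\in[m]),\qquad H:=\Lambda+\sum_aw_aB_a\preceq I, \tag{7}
$$
*and $\operatorname{tr}H\leqslant\sum_aw_ak_a$.*

*Proof.* See Appx. A.2. □

*Proof of Theorem 4.1.* Take $H$ from Lemma 4.1. For $J\subseteq[s]$ and $\mathbf a\in[m]^J$, let $M_{J,\mathbf a}$ be the tensor product with $B_{a_j}$ in each position $j\in J$ and $\Lambda$ in all other positions. Every $M_{J,\mathbf a}$ is positive semidefinite. By (7) and (5),
$$
\begin{aligned}
\mathbb E\bigotimes_{j}P_{f(j)}
&\preceq\mathbb E\bigotimes_j(\Lambda+B_{f(j)})
=\sum_{J}\sum_{\mathbf a}\Pr[f|_J=\mathbf a]\,M_{J,\mathbf a}\\
&\preceq\sum_J\sum_{\mathbf a}\Big(\prod_{j\in J}w_{a_j}\Big)M_{J,\mathbf a}=H^{\otimes s}.
\end{aligned}
$$
□

**Remark 4.2.** The spread condition is also necessary, for every distribution of $f$. Let $P_a$ project onto $L_a\oplus\operatorname{span}(e_0)$, where $L_1,\dots,L_m$ and the unit vector $e_0$ are mutually orthogonal and $\dim L_a=k_a-1\geqslant1$. Suppose that (6) holds with $0\preceq H\preceq I$.

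Let $w_a$ be the mean diagonal entry of $H$ in an orthonormal basis of $L_a$. Test (6) on products with a basis vector of $L_{a_j}$ in each position $j\in J$ and $e_0$ elsewhere. Averaging over the basis vectors gives (5), while $\operatorname{tr}H\geqslant\sum_aw_a(k_a-1)$.

## 5 CONSTRUCTING THE SHARED FACTOR

It remains to replace $H$ by a projector whose rank is close to $\operatorname{tr}H$.

### 5.1 Arbitrary Tensors

Keeping each eigenvector of $H$ independently, with probability equal to its eigenvalue, controls the rank only on average. We condition on the number of eigenvectors kept.

**Lemma 5.1.** *Let $0\preceq H\preceq I$, and let $R\geqslant\operatorname{tr}H$ be an integer. There is a random projector $P$, always of rank at most $R+s$, such that $\mathbb E\,P^{\otimes s}\succeq H^{\otimes s}$.*

*Proof.* See Appx. B.1. □

### 5.2 Symmetric Tensors

For symmetric tensors, we avoid the extra $s$ columns by also rotating the eigenvectors. The objective is subharmonic along these moves.

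**Lemma 5.2.** *Let $\mathcal Y$ be symmetric, let $0\preceq H\preceq I$, and let $R\geqslant\operatorname{tr}H$ be an integer. There is a projector $P$ of rank at most $R$ such that $\langle\mathcal Y,P^{\otimes s}\mathcal Y\rangle\geqslant\langle\mathcal Y,H^{\otimes s}\mathcal Y\rangle$.*

*Proof.* See Appx. B.2. □

### 5.3 Merging Algorithm

*Proof of Theorem 3.2.* Let $f$ be a uniform element of $G$. The set $\{g\in G:g(j)=a_j\text{ for }j\in J\}$ is either empty or a coset of $G_K$, where $K=\{a_j:j\in J\}$. In the second case the $a_j$ are distinct. Hence (4) implies (5).

Theorem 4.1 gives $H$ with $0\preceq H\preceq I$, $\operatorname{tr}H\leqslant\rho_w$ and $S_G\preceq H^{\otimes s}$. Put $t=\min\{1,R/\rho_w\}$. Then $\operatorname{tr}(tH)\leqslant R$ and $(tH)^{\otimes s}\succeq t^sS_G$.

Apply Lemma 5.1 to $tH$. The required inequality holds in expectation, so it holds for at least one outcome. If $\mathcal Y$ is symmetric, apply Lemma 5.2 instead. □

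The whole construction can be carried out in the sum of the column spaces of the $U^{(a)}$, as in Algorithm 1.

**Algorithm 1** Lossless merging of Tucker factors

> **Require:** $\mathcal X$; factors $V^{(k)},U^{(a)}$ of a Tucker model of $\mathcal X^G$; admissible weights $w$.
>
> **Ensure:** an SF-Tucker model of $\mathcal X$ with squared error at most (2).
>
> 1. Let $Q$ be an orthonormal basis of the column space of $(U^{(1)}\mid\dots\mid U^{(s)})$.
> 2. Set $P_a=Q^\intercal U^{(a)}U^{(a)\intercal}Q$ and $\mathcal Y=[\![\mathcal X;V^{(1)\intercal},\dots,V^{(d_t)\intercal},Q^\intercal,\dots,Q^\intercal]\!]$.
> 3. Minimize $\operatorname{tr}H$ over $\Lambda,B_a\succeq0$ subject to (7).
> 4. Set $R=\lceil\rho_w\rceil$. Using Lemma 5.1 or Lemma 5.2, find a projector $P=WW^\intercal$, $W^\intercal W=I$, with $\langle\mathcal Y,P^{\otimes s}\mathcal Y\rangle\geqslant\langle\mathcal Y,H^{\otimes s}\mathcal Y\rangle$.
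> 5. **return** $U=QW$ and $\mathcal C=[\![\mathcal Y;I,\dots,I,W^\intercal,\dots,W^\intercal]\!]$.

Step 3 is a semidefinite program with $s+1$ matrix variables of order at most $\sum_ak_a$. It does not involve the data or the mode size $n$. In step 4, the sampling of Lemma 5.1 can be derandomized by conditional expectations. Lemma 5.2 needs at most $\sum_ak_a$ maximizations of univariate trigonometric polynomials of degree at most $s$.

## 6 EXAMPLES

Table 1 lists the sharp ratio $\rho/r$ for several groups. Concatenation gives the ratio $s$ in every case.

Table 1: Lossless shared rank per unit of unshared rank, as $r\to\infty$, for $d\geqslant3$.

| Group of mode permutations | Group order | $\rho/r$ |
|---|---|---|
| Swap of two modes | $2$ | $\sqrt2\approx1.41$ |
| All permutations of three modes | $6$ | $3/6^{1/3}\approx1.65$ |
| All permutations of $s$ modes | $s!$ | $c_s<e$ |
| Automorphisms of a complete binary tree with $s$ leaves | $2^{s-1}$ | $s/2^{1-1/s}$ |
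| Cyclic shifts of $s$ modes | $s$ | $s^{1-1/s}$ |

### 6.1 Symmetric Functions On A Grid

Let $\mathcal X$ contain the values of a symmetric function of $s\geqslant3$ variables on a grid with $n$ points per axis. A Tucker model of rank $r$ stores $snr$ factor entries and $r^s$ core entries.

Theorem 3.1 provides a shared model of rank $R=\lceil c_sr\rceil$ that is at least as accurate. It stores $nR$ factor entries. Its optimal core is symmetric, so for fixed $s$ and $r\to\infty$ the number of distinct core entries is
$$
\binom{R+s-1}{s}=\Big(\frac{s^s}{(s!)^2}+o(1)\Big)r^s.
$$
Since $s^s<(s!)^2$ for $s\geqslant3$, the shared model has both smaller factors and a smaller core once $r$ is large. For symmetric data, this proves an advantage in parameter count of the kind observed by Peshekhonov et al. (2024).

### 6.2 Knowledge Graphs With Reciprocal Relations

Let $\mathcal X\in\mathbb R^{m\times n\times n}$ describe $m$ relations among $n$ entities, and leave the relation mode uncompressed. No symmetry of the relations is assumed. For $G=S_2$, the tensor $\mathcal X^G$ is, up to scaling and reshaping, the graph with all reciprocal relations added.

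Under squared loss, separate subject and object embeddings of dimension $r$ can be replaced by one embedding of dimension $\lceil\sqrt2\,r\rceil+2$. To leading order in $r$, the embedding storage falls from $2nr$ to $\sqrt2\,nr$, and the core keeps its size $2mr^2$. The constant $\sqrt2$ is optimal.

For unequal dimensions $k_2\leqslant k_1\leqslant2k_2$, the weights $w_1=\sqrt{k_2/(2k_1)}$ and $w_2=\sqrt{k_1/(2k_2)}$ are admissible. They give shared dimension $\lceil\sqrt{2k_1k_2}\rceil+2$.

## 7 CONCLUSION

We determined the rank at which one shared Tucker factor matches $s$ separate factors on every tensor. For a transitive group of mode permutations, the saving over concatenation is $|G|^{1/s}$. It depends on the group only through its order. In particular, the factor storage of a symmetric tensor can be made independent of the number of modes with no increase in error.

## 8 LIMITATIONS

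The results concern Frobenius error, and they do not extend to all invariant convex losses. To see this, take $\mathcal Z$ from Appx. C and let the loss be the squared distance to the convex hull of its $G$-orbit. The tensor $\mathcal Z$ has zero loss and unshared ranks $r$. Almost surely, the fibers in the last $s$ modes of any point of the hull span $\mathbb R^{sr}$, so zero loss requires shared rank $sr$. We make no claim about the logistic loss used in link prediction.

The threshold is a worst-case quantity, and our lower bound requires large $r$. Individual tensors and small ranks may need less, as Banach's theorem shows. For intransitive groups or unequal ranks, we do not claim that Theorem 3.2 gives the exact threshold. Algorithm 1 is stated with exact solutions of its subproblems, and we have not tested it numerically.

## A Weights and the dominating matrix

### A.1 Transitive groups (Proof of Lemma 3.1)

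We use Shearer's inequality (Chung et al., 1986). Let $h(K)$ be the joint entropy of the coordinates in $K$ of a discrete random vector indexed by $[s]$. If every index lies in at least $\ell$ of the sets $K_1,\dots,K_N$, then $\sum_ih(K_i)\geqslant\ell\,h([s])$.

Apply this to $(g(1),\dots,g(s))$, where $g$ is uniform in $G$. The restriction of $g$ to $K$ is uniform over $|G|/|G_K|$ values, so $h(K)=\log(|G|/|G_K|)$. For $\gamma\in G$, the groups $G_{\gamma K}$ and $G_K$ are conjugate, so $h(\gamma K)=h(K)$.

By transitivity, the sets $\gamma K$, $\gamma\in G$, cover each index exactly $|G||K|/s$ times. Hence
$$
|G|\,h(K)\geqslant\frac{|G||K|}{s}\log|G|.
$$
This is the inequality $|G_K|/|G|\leqslant|G|^{-|K|/s}$, which is (4). □

### A.2 Common and individual parts (Proof of Lemma 4.1)

Consider the semidefinite program that minimizes $\operatorname{tr}H$ over $\Lambda,B_a\succeq0$ subject to (7). It is feasible, with $\Lambda=I$ and $B_a=0$.

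Introduce multipliers $Z_a\succeq0$ for the constraints $P_a\preceq\Lambda+B_a$, and $\Gamma\succeq0$ for $H\preceq I$. The Lagrangian equals
$$
\sum_a\operatorname{tr}(Z_aP_a)-\operatorname{tr}\Gamma
+\operatorname{tr}\Big[\Lambda\Big(I+\Gamma-\sum_aZ_a\Big)\Big]
+\sum_a\operatorname{tr}\big[B_a\big(w_a(I+\Gamma)-Z_a\big)\big].
$$
The dual program therefore maximizes $\sum_a\operatorname{tr}(Z_aP_a)-\operatorname{tr}\Gamma$ subject to
$$
\Gamma\succeq0,\qquad 0\preceq Z_a\preceq w_a(I+\Gamma),\qquad \sum_aZ_a\preceq I+\Gamma. \tag{8}
$$
It is strictly feasible: take $\Gamma=I$ and $Z_a=\varepsilon I$ with small $\varepsilon>0$.

By the conic duality theorem (Ben-Tal and Nemirovski, 2001), if the dual is strictly feasible and bounded above, then the primal optimum is attained and equals the dual optimum. It thus suffices to bound the dual objective by $\sum_aw_ak_a$.

Fix a point that satisfies (8). Put $W=I+\Gamma$ and $C_a=W^{-1/2}Z_aW^{-1/2}$. Then
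$$
0\preceq C_a\preceq w_aI,\qquad \sum_aC_a\preceq I.
$$
For the square matrix $M_a=W^{1/2}C_a^{1/2}$, we have
$$
M_aM_a^\intercal=Z_a,\qquad M_a^\intercal M_a=C_a+C_a^{1/2}\Gamma C_a^{1/2}.
$$
These two matrices are orthogonally similar. Hence there is a projector $P_a'$ of rank $k_a$ such that
$$
\operatorname{tr}(Z_aP_a)=\operatorname{tr}(C_aP_a')+\operatorname{tr}\big(C_a^{1/2}\Gamma C_a^{1/2}P_a'\big)
\leqslant w_ak_a+\operatorname{tr}(\Gamma C_a).
$$
The first term was bounded using $C_a\preceq w_aI$, and the second using $P_a'\preceq I$. Summing over $a$ and using $\sum_aC_a\preceq I$ gives
$$
\sum_a\operatorname{tr}(Z_aP_a)-\operatorname{tr}\Gamma\leqslant\sum_aw_ak_a.
$$
□

## B Rounding to a projector

### B.1 Conditioned sampling (Proof of Lemma 5.1)

Darroch (1964) proved that a sum $N$ of independent Bernoulli variables has a unimodal distribution whose modes differ from $\mathbb EN$ by less than one. Consequently,
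$$
\Pr[N=j]\ \text{ is nonincreasing over the integers } j\geqslant\mathbb EN. \tag{9}
$$

Work in an orthonormal eigenbasis of $H$, so that $H=\operatorname{diag}(p_1,\dots,p_n)$. Put $M=R+s$. If $H$ has rank at most $M$, take the projector onto its range.

Otherwise, let $\xi_i$ be independent Bernoulli variables with means $p_i$, and let $N=\sum_i\xi_i$. At most $R$ of the $p_i$ equal one, and more than $M$ are positive, so $\Pr[N=M]>0$. Let $P=\operatorname{diag}(\xi_1,\dots,\xi_n)$, conditioned on $N=M$.

Fix $K\subseteq[n]$ with $|K|=\ell\leqslant s$, and put $N'=\sum_{i\notin K}\xi_i$. Then
$$
\Pr[\xi_i=1\text{ for all }i\in K\mid N=M]
=\frac{\Pr[N'=M-\ell]}{\Pr[N=M]}\prod_{i\in K}p_i. \tag{10}
$$
The denominator is a convex combination of the numbers $\Pr[N'=M-j]$, $0\leqslant j\leqslant\ell$. Since $M-\ell\geqslant R\geqslant\mathbb EN'$, property (9) for $N'$ shows that each of these is at most the numerator. Thus (10) is at least $\prod_{i\in K}p_i$.

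Both $\mathbb E\,P^{\otimes s}$ and $H^{\otimes s}$ are diagonal. Consider the entry indexed by $(i_1,\dots,i_s)$, and let $K$ be the set of distinct indices in this tuple. The entry of $\mathbb E\,P^{\otimes s}$ equals (10). The entry of $H^{\otimes s}$ equals $\prod_jp_{i_j}\leqslant\prod_{i\in K}p_i$. □

### B.2 Rounding on a disk (Proof of Lemma 5.2)

If $R\geqslant n$, take $P=I$. Otherwise, replace $H$ by $H+t(I-H)$, with $t\in[0,1]$ chosen so that the trace equals $R$. This does not decrease $\langle\mathcal Y,H^{\otimes s}\mathcal Y\rangle$.

Suppose that $H$ is not a projector. Its trace is an integer, so it has at least two eigenvalues $\alpha,\beta\in(0,1)$, with orthonormal eigenvectors $u,v$. Put
$$
D_1=uu^\intercal-vv^\intercal,\quad D_2=uv^\intercal+vu^\intercal,\quad
\mu=\frac{\alpha+\beta}2,\quad x_0=\frac{\alpha-\beta}2,
$$
and define
$$
H(x,y)=H+(x-x_0)D_1+yD_2.
$$
This matrix has trace $R$ and agrees with $H$ on the orthogonal complement of $u$ and $v$. Its other two eigenvalues are $\mu\pm\sqrt{x^2+y^2}$.

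Hence $0\preceq H(x,y)\preceq I$ on the closed disk of radius $\min\{\mu,1-\mu\}$ centered at the origin. The point $(x_0,0)$ lies in this disk. On its boundary, at least one of the two eigenvalues is $0$ or $1$.

We claim that $\varphi(x,y)=\langle\mathcal Y,H(x,y)^{\otimes s}\mathcal Y\rangle$ is subharmonic on the disk. Since $\mathcal Y$ is symmetric,
$$
\varphi_{xx}+\varphi_{yy}=s(s-1)\big\langle\mathcal Y,\big((D_1\otimes D_1+D_2\otimes D_2)\otimes H(x,y)^{\otimes(s-2)}\big)\mathcal Y\big\rangle.
$$
Apply $H(x,y)^{1/2}$ to the last $s-2$ modes of $\mathcal Y$. Every slice of the result along the other two shared modes is a symmetric matrix $A$. The inner product above is the sum, over these slices, of
$$
\operatorname{tr}(AD_1AD_1)+\operatorname{tr}(AD_2AD_2).
$$
With $a=u^\intercal Au$, $b=u^\intercal Av$ and $c=v^\intercal Av$, this expression equals
$$
(a^2+c^2-2b^2)+(2ac+2b^2)=(a+c)^2\geqslant0.
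$$
This proves the claim.

By the maximum principle, some boundary point satisfies $\varphi(x,y)\geqslant\varphi(x_0,0)$. Replace $H$ by the corresponding $H(x,y)$. The trace is unchanged, the objective does not decrease, and the number of eigenvalues in $(0,1)$ drops. After at most $n$ steps, we reach a projector of rank $R$. □

## C The lower bound (Proof of Theorem 3.3)

**Construction.** Let $n_1=\dots=n_{d_t}=r$, so that we may take $\Pi=I$. Let $n=sr$, and split $\mathbb R^n=L_1\oplus\dots\oplus L_s$ into coordinate subspaces of dimension $r$. The space
$$
\mathcal L=(\mathbb R^r)^{\otimes d_t}\otimes L_1\otimes\dots\otimes L_s
$$
has dimension $r^d$. Its images $g\mathcal L$, $g\in G$, are mutually orthogonal. Therefore the restriction $T$ of $|G|^{-1/2}\sum_{g\in G}g$ to $\mathcal L$ is an isometry.

Let $\mathcal Z$ be a standard Gaussian vector in $\mathcal L$, and put $\mathcal X=T\mathcal Z$. This tensor is $G$-invariant. If $P_a$ projects onto $L_a$, then $(P_1\otimes\dots\otimes P_s)\mathcal X=|G|^{-1/2}\mathcal Z$. By (3),
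$$
F_G(\mathcal X;r)\geqslant\|\mathcal Z\|_F^2/|G|. \tag{11}
$$

**A fixed shared projector.** Let $P$ be a projector with $r\times r$ blocks $P_{ab}$, and put
$$
q(P)=\Big(\frac{\operatorname{rank}P}{sr}\Big)^s\leqslant1.
$$
Since $P^{\otimes s}$ commutes with mode permutations,
$$
\mathbb E\|P^{\otimes s}\mathcal X\|_F^2=\operatorname{tr}(T^\intercal P^{\otimes s}T)=\sum_{g\in G}\operatorname{tr}_{\mathcal L}(P^{\otimes s}g),
$$
where $\operatorname{tr}_{\mathcal L}$ is the trace of the compression to $\mathcal L$. In coordinates,
$$
\operatorname{tr}_{\mathcal L}(P^{\otimes s}g)
=r^{d_t}\sum_{i_1,\dots,i_s=1}^r\ \prod_{a=1}^s\big(P_{a,g^{-1}(a)}\big)_{i_a,\,i_{g^{-1}(a)}}.
$$
The sum factors over the cycles of $g$. Each cycle contributes the trace of a product of blocks. Every block has operator norm at most one, so each such trace has absolute value at most $r$.

A nonidentity permutation has at most $s-1$ cycles and contributes at most $r^{d-1}$. The identity contributes $r^{d_t}\prod_a\operatorname{tr}P_{aa}$, which is at most $r^dq(P)$ by the arithmetic–geometric mean inequality. Hence
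$$
\mathbb E\|P^{\otimes s}\mathcal X\|_F^2\leqslant r^d\big(q(P)+|G|/r\big).
$$

The function $\psi(\mathcal Z)=\|P^{\otimes s}T\mathcal Z\|_F$ is 1-Lipschitz. Gaussian concentration (Boucheron et al., 2013, Theorem 5.6) states that $\Pr[\psi>\mathbb E\psi+t]\leqslant e^{-t^2/2}$ for any such function. Since $\mathbb E\psi\leqslant(\mathbb E\psi^2)^{1/2}$, for $\eta\in(0,1/2)$ the bound
$$
\|P^{\otimes s}\mathcal X\|_F\leqslant r^{d/2}\Big(\sqrt{q(P)+|G|/r}+\eta\Big) \tag{12}
$$
fails with probability at most $\exp(-\eta^2r^d/2)$.

**All shared projectors.** Choose a maximal $\eta$-separated set $\mathcal N$ of projectors on $\mathbb R^n$ in the operator norm. Comparing volumes in the space of $n\times n$ matrices gives $|\mathcal N|\leqslant(3/\eta)^{s^2r^2}$. Set
$$
\eta=2s\,r^{1-d/2}\sqrt{d\log r}.
$$
This tends to zero because $d\geqslant3$. For large $r$,
$$
\log|\mathcal N|\leqslant\tfrac12ds^2r^2\log r,\qquad \eta^2r^d/2=2ds^2r^2\log r.
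$$
So, with probability tending to one, (12) holds for all $P\in\mathcal N$. By Chebyshev's inequality, $\|\mathcal Z\|_F^2\geqslant(1-\eta)r^d$ with probability at least $1-2/(\eta^2r^d)$, which also tends to one. Fix $\mathcal Z$ with both properties.

Let $P$ be any projector, and choose $P'\in\mathcal N$ with $\|P-P'\|\leqslant\eta$. Since $\eta<1$, the two projectors have the same rank. Telescoping gives $\|P^{\otimes s}-P'^{\otimes s}\|\leqslant s\eta$. Therefore
$$
\frac{\|P^{\otimes s}\mathcal X\|_F^2}{\|\mathcal Z\|_F^2}
\leqslant\left(\frac{\sqrt{q(P)+|G|/r}+\eta}{\sqrt{1-\eta}}+s\eta\right)^2
\leqslant q(P)+O_d(r^{-1}+\eta).
$$
Maximize over projectors of rank at most $R$ and use (11). We obtain
$$
\frac{F_{\mathrm{sf}}(\mathcal X;R)}{F_G(\mathcal X;r)}
\leqslant|G|\Big(\frac R{sr}\Big)^s+O_d(r^{-1}+\eta)
=\Big(\frac R\rho\Big)^s+O_d\big(r^{-1}+r^{1-d/2}\sqrt{\log r}\big).
$$
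□
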